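# Optimal rates for dating the regimes of weak Markov-switching AR($p$) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an autoregression of order $p$, centered or not, whose parameters are driven by a hidden Markov chain and whose errors are uncorrelated but possibly dependent. We determine how accurately the state of the chain can be recovered from the whole trajectory when the regimes are stable and distinct, the parameters are known, and the switching probabilities are of order $\varepsilon\to0$. For independent Gaussian errors the optimal error probability is of order $\varepsilon$. Over errors with a bounded moment of order $4+2\nu$ and strong mixing coefficients $O(h^{-b})$, we show that the minimax order is $\varepsilon^{\min\{1,\,2b/(b+2)\}}$, where $b$ is replaced by $\max(b,1)$ if the regime means are pairwise distinct. Consequently, the mixing assumption of Boubacar Maïnassara, Bra and Rabehasaina guarantees the order $\varepsilon$ if and only if $\nu\le2$. Over all uncorrelated errors, the minimax error does not tend to zero if two means coincide. Otherwise it is of order $\varepsilon^{2/3}$, and we compute its exact constant for generic parameters.

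**Keywords:** Weak AR models, Markov-switching models, Smoothing, Strong mixing, Minimax lower bounds.

## 1. Introduction

Let $(\Delta_t)_{t\in\mathbb Z}$ be a hidden stationary Markov chain on $\mathcal S=\{1,\dots,K\}$, $K\ge2$, with transition probabilities $p_{ij}$ and stationary law $\pi$. We observe

$$
Y_t=m(\Delta_t)+X_t,\qquad X_t=\sum_{k=1}^p a_k(\Delta_t)X_{t-k}+f(\Delta_t)\eta_t . \tag{1.1}
$$

The process $(\eta_t)$ is independent of the chain. It is a *weak white noise*, meaning here a strictly stationary sequence with $\mathbb E\eta_t=0$ and $\mathbb E\eta_t\eta_{t'}=\mathbf 1_{\{t=t'\}}$. This is the weak ARHMC($p$) model of Boubacar Maïnassara, Bra and Rabehasaina (2026b). It is called centered if $m\equiv0$, and strong if the errors are i.i.d.

Boubacar Maïnassara et al. (2026a,b) study moment estimators of the parameters. Under a rank condition, they obtain the usual rate $\sqrt n$ with independence replaced by

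$$
\mathbb E|\eta_0|^{4+2\nu}<\infty,\qquad \sum_{h\ge1}\alpha_\eta(h)^{\nu/(2+\nu)}<\infty \tag{$\mathbf A_3$}
$$

for some $\nu>0$, where $\alpha_\eta$ denotes the strong mixing coefficients. Since Hamilton (1989) and Kim (1994), a main use of a fitted model has been to *date* the regimes, that is, to decide which one was in force at a given time. We ask how far the replacement of independence by $(\mathbf A_3)$ extends to this second step.

Dating is accurate when the regimes are persistent, say when the switching probabilities are of order $\varepsilon\to0$. For observations that are independent given the chain, the optimal filtering error is of order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni, 1996). The smoothing error, for which future observations are available, is $O(\varepsilon)$ (Shue, Anderson and De Bruyne, 2000). More recently, Kaddouri and Ndaoud (2026) obtained sharp adaptive recovery rates for a slowly mixing two-state Gaussian model, and Pambukyan and Nersisyan (2026) studied sliding-window rules. Dependent errors are allowed in the change-point literature, see Lavielle and Moulines (2000) and Cho and Kirch (2022), where guarantees are proved for particular segmentation procedures. We know of no earlier determination of the optimal dating error under uncorrelated or polynomially mixing errors.

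Our results have a simple interpretation. Sojourns shorter than $\ell$ occupy a fraction of time of order $(\varepsilon\ell)^2$. A noise with $\alpha_\eta(h)=O(h^{-b})$ can spend a fraction $\ell^{-b}$ of its time imitating sojourns of length about $\ell$. Equating the two gives $\varepsilon^{2b/(b+2)}$, which exceeds $\varepsilon$ when $b<2$. If the imitation requires a shift of level, uncorrelatedness alone limits that fraction to $1/\ell$, and this gives $\varepsilon^{2/3}$.

The main difficulty is to build such a noise. An imitation must reproduce the response of another regime to the noise itself, including to the shorter imitations it contains, and the resulting process must be exactly white. We use a recursively defined renewal process. Renewal counterexamples under strong mixing go back to Davydov (1973), and Herrndorf (1983) gave an uncorrelated counterexample to the central limit theorem.

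Section 2 gives the assumptions and the rates under mixing. Section 3 treats arbitrary weak white noises. Section 4 concludes, and Section 5 contains the proofs.

## 2. Parametrization and assumptions

Write $\phi_i(z)=1-\sum_{k=1}^p a_k(i)z^k$. The following assumptions are in force throughout.

- $(\mathbf H_1)$ For $i\ne j$, $p_{ij}=\varepsilon g_{ij}$ with fixed $g_{ij}>0$. The functions $m,a_k,f$ do not depend on $\varepsilon$.
- $(\mathbf H_2)$ For every $i$, $f(i)\neq0$ and $\phi_i$ has no zero in $|z|\le1$.
- $(\mathbf H_3)$ The triples $(m(i),\phi_i,f(i)^2)$ are pairwise distinct.

By $(\mathbf H_1)$, $\pi$ does not depend on $\varepsilon$. Let $\mathbf A(i)$ be the companion matrix of regime $i$. The second moments of products of the $\mathbf A(\Delta_t)$ are governed by the powers of the matrix with blocks $p_{ji}\,\mathbf A(i)\otimes\mathbf A(i)$ (Francq and Zakoïan, 2001). At $\varepsilon=0$ this matrix has spectral radius less than one, so its powers decay geometrically, uniformly for small $\varepsilon$. The stability assumptions $(\mathbf A_5)$ and $(\mathbf A_6)$ of Boubacar Maïnassara et al. (2026b) therefore hold, and the stationary solution satisfies

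$$
\mathbb EX_0^2\le C \tag{2.1}
$$

uniformly over small $\varepsilon$ and all weak white noises.

### 2.1. Dating the regimes of Model (1.1)

A *dating rule* $\hat\Delta$ is a possibly randomized function of $(Y_t)_{t\in\mathbb Z}$ with values in $\mathcal S$. It may depend on all the parameters, including $\varepsilon$. For a noise $\eta$ and a class $\mathcal N$ of noises, set

$$
R_\varepsilon(\eta)=\inf_{\hat\Delta}\mathbb P(\hat\Delta\ne\Delta_0),\qquad
R_\varepsilon(\mathcal N)=\inf_{\hat\Delta}\sup_{\eta\in\mathcal N}\mathbb P(\hat\Delta\ne\Delta_0).
$$

In the first quantity the rule may also use the law of the noise. By stationarity, a lower bound on $R_\varepsilon(\eta)$ applies to the expected proportion of misdated observations in a sample of any length, however the parameters are estimated.

For $b,\nu,M>0$, let $\mathcal N(b,\nu,M)$ be the class of weak white noises such that

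$$
\mathbb E|\eta_0|^{4+2\nu}\le M,\qquad \alpha_\eta(h)\le Mh^{-b}\quad(h\ge1).
$$

### 2.2. Asymptotic properties of the risk

Our first result concerns a single noise.

**Theorem 1.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$. Let $\nu>0$ and $b>1$; any $b>0$ is allowed if two regimes have the same mean. There is a weak white noise $\eta$, not depending on $\varepsilon$, with $\mathbb E|\eta_0|^{4+2\nu}<\infty$ and $\alpha_\eta(h)=O(h^{-b})$, such that*

$$
\liminf_{\varepsilon\to0}\ \varepsilon^{-2b/(b+2)}R_\varepsilon(\eta)>0 .
$$

The second gives the minimax rate for every $b$.

**Theorem 2.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ and let $b,\nu>0$. Put $b_*=\max(b,1)$ if the means $m(i)$ are pairwise distinct, and $b_*=b$ otherwise. For every sufficiently large fixed $M$,*

$$
R_\varepsilon\big(\mathcal N(b,\nu,M)\big)\asymp\varepsilon^{\min\{1,\ 2b_*/(b_*+2)\}}\qquad(\varepsilon\to0).
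$$

Since $\alpha_\eta$ is nonincreasing, $(\mathbf A_3)$ implies $\alpha_\eta(h)=O(h^{-1-2/\nu})$. Conversely, the noise of Theorem 1 satisfies $(\mathbf A_3)$ whenever $b>1+2/\nu$. The two theorems thus give the following.

**Corollary 1.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ and fix $\nu>0$.*

1. *If $\nu\le2$, every weak white noise satisfying $(\mathbf A_3)$ has $R_\varepsilon(\eta)=O(\varepsilon)$.*
2. *If $\nu>2$, every such noise has $R_\varepsilon(\eta)=O\big(\varepsilon^{(4+2\nu)/(2+3\nu)}\big)$. For each larger exponent, some such noise violates the corresponding bound.*

## 3. Dating without a mixing rate

Let $\mathcal N_0$ be the class of all weak white noises. For $i\ne j$ define

$$
d_{ij}=\frac{(m(j)-m(i))\,\phi_i(1)}{f(i)} .
$$

This is the level that the noise must hold in regime $i$ to bring the observations to the mean of regime $j$.

**Theorem 3.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$.*

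1. *If two regimes have the same mean, in particular if the model is centered, then $\liminf_{\varepsilon\to0}R_\varepsilon(\mathcal N_0)>0$.*
2. *If the means are pairwise distinct, then $R_\varepsilon(\mathcal N_0)\asymp\varepsilon^{2/3}$. If moreover the $K(K-1)$ numbers $d_{ij}$ are pairwise distinct, then*

$$
R_\varepsilon(\mathcal N_0)\sim\frac12\Bigg(9\sum_{i\ne j}\frac{\pi_i^3\,p_{ij}\,p_{ji}}{d_{ij}^4}\Bigg)^{1/3}\qquad(\varepsilon\to0).
$$

**Remark 1.** For $K=2$, distinct means and $f>0$, the condition on the $d_{ij}$ is automatic, because $d_{12}d_{21}<0$. For instance, if $Y_t=m(\Delta_t)+\eta_t$, $|m(2)-m(1)|=d$ and $p_{12}=p_{21}=\varepsilon$, the minimax error is equivalent to $\frac12\{3\varepsilon/(2d^2)\}^{2/3}$.

**Remark 2.** The noises used for the lower bounds in Theorem 3 depend on $\varepsilon$, but for any prescribed $\nu$ each can be taken to satisfy $(\mathbf A_3)$. The theorem is therefore unchanged if $\mathcal N_0$ is restricted to such noises.

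## 4. Conclusion

For persistent, stable and distinct regimes, $(\mathbf A_3)$ guarantees the dating accuracy of the Gaussian strong model exactly when $\nu\le2$. Beyond this threshold the worst-case loss is a power of $\varepsilon$, even if the parameters and the law of the noise are known. Our upper bounds use the parameters but not the law of the noise. We have not treated locally explosive regimes, nor the exact constant when some $d_{ij}$ coincide.

## 5. Proofs

### 5.1. Preliminaries

Intervals are intervals of integers, $\|\cdot\|$ is the Euclidean norm, and $\hat x(\omega)=\sum_tx_te^{\mathrm it\omega}$. The constants $c,C>0$ and $\rho\in(0,1)$ may depend on the fixed parameters and on $b,\nu,M,\delta$. They do not depend on $\varepsilon$ or on the noise within the class considered.

Along a regime path $s=(s_1,\dots,s_n)$, with initial state $x\in\mathbb R^p$ and errors $z\in\mathbb R^n$, the recursion for $X$ produces a vector $F_sx+\Psi_sz$. The matrix $\Psi_s$ is lower triangular, and its inverse is banded with bounded entries. If $s$ has at most two switches, $(\mathbf H_2)$ gives

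$$
|(F_sx)_t|\le C\rho^t\|x\|,\qquad |(\Psi_s)_{tu}|\le C\rho^{t-u}\quad(u\le t). \tag{5.1}
$$

We use Le Cam's two-point inequality in the following form. Suppose that $\Delta_0$ is constant on each of two events $D$ and $E$, with different values. Let $\mathrm{TV}$ be the total variation distance between the laws of $Y$ given $D$ and given $E$. Then

$$
\mathbb P(D,\hat\Delta\ne\Delta_0)+\mathbb P(E,\hat\Delta\ne\Delta_0)\ge\min\{\mathbb P(D),\mathbb P(E)\}(1-\mathrm{TV}). \tag{5.2}
$$

The next lemma flattens a spectrum by means of unbalanced Haar functions (Girardi and Sweldens, 1997).

**Lemma 1.** *Let $\beta$ be a real sequence supported on an interval of $n$ points. Split this interval repeatedly into two parts whose sizes differ by at most one, down to singletons. Let $\mathcal T$ be the set of the $n-1$ intervals that are split. For $I=I'\cup I''$ in $\mathcal T$, put*

$$
h_I=\beta\cdot\Big(\sqrt{|I''|/|I'|}\ \mathbf 1_{I'}-\sqrt{|I'|/|I''|}\ \mathbf 1_{I''}\Big).
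$$

*Then $|h_I|\le\sqrt2|\beta|$, at most $3n/h$ members of $\mathcal T$ have more than $h$ points, and*

$$
|\hat\beta(\omega)|^2+\sum_{I\in\mathcal T}\frac n{|I|}|\hat h_I(\omega)|^2=n\|\beta\|^2\qquad\text{for all }\omega .
$$

**Proof.** With $\beta_I=\beta\mathbf 1_I$, expanding the squares gives

$$
\frac{|\hat\beta_I|^2+|\hat h_I|^2}{|I|}=\frac{|\hat\beta_{I'}|^2}{|I'|}+\frac{|\hat\beta_{I''}|^2}{|I''|},
$$

and these identities telescope. The two parts of a split have sizes in ratio at most 2, which bounds $h_I$. The members of $\mathcal T$ longer than $h$ are the internal nodes of a binary tree whose leaves are disjoint intervals longer than $h/3$. ∎

### 5.2. A white noise that imitates excursions of the chain

A *type* is a triple $\chi=(i,j,\ell)$ with $i\ne j$ and $\ell\ge p$. Let $s_\chi$ be the path of length $3\ell$ equal to $j$ on its middle third $J$ and to $i$ elsewhere. Let $\bar\imath$ be the constant path $i$ of the same length. Define

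$$
\Phi_\chi=\Psi_{\bar\imath}^{-1}\Psi_{s_\chi},\qquad
\beta_\chi=(m(j)-m(i))\Psi_{\bar\imath}^{-1}\mathbf 1_J,\qquad
w_\chi=(\ell+p)\|\beta_\chi\|^2 .
$$

From a zero initial state, regime $i$ driven by $\Phi_\chi z+\beta_\chi$ produces the same observations as the path $s_\chi$ driven by $z$:

$$
m(\bar\imath)+\Psi_{\bar\imath}(\Phi_\chi z+\beta_\chi)=m(s_\chi)+\Psi_{s_\chi}z. \tag{5.3}
$$

By (5.1), the absolute row and column sums of $\Phi_\chi$ and $\Phi_\chi^{-1}$ are bounded by a constant $C_0\ge1$, and hence so are their operator norms. The vector $\beta_\chi$ has bounded entries, is supported on $\ell+p$ consecutive points, and equals $d_{ij}$ at all but at most $2p$ of them. If $m(i)=m(j)$, then $w_\chi=0$. Otherwise

$$
w_\chi=d_{ij}^2\ell^2+O(\ell),\qquad w_\chi\ge c(\ell+p)^2, \tag{5.4}
$$

where the inequality follows from the boundedness of $\Psi_{\bar\imath}$.

**Proposition 1.** *Let $\nu>0$ and $0<\delta\le1/10$. There are constants $\delta_0,\ell_0,C>0$ such that, for all numbers $r_\chi\ge0$ with*

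$$
\sum_\chi r_\chi w_\chi\le1-3\delta,\qquad \bar r:=\sum_\chi r_\chi\ell\le\delta_0, \tag{5.5}
$$

*there is a weak white noise $\eta$ with the following properties.*

*(a) $\mathbb E|\eta_0|^{4+2\nu}\le C$.*

*(b) If $\sum_{\chi:\,3\ell>h}r_\chi(\ell+w_\chi/h)\le M_0h^{-b}$ for all $h\ge1$, then $\alpha_\eta(h)\le C'h^{-b}$, where $C'$ depends on $(r_\chi)$ only through $M_0$ and $b$.*

*(c) For all sufficiently small $\varepsilon$, with a threshold not depending on $(r_\chi)$,*

$$
R_\varepsilon(\eta)\ge(1-8\delta)\sum_{\chi\in\mathcal A}\ell\,\pi_ip_{ij}p_{ji},
$$

*where $\mathcal A$ is the set of types with $\ell\ge\ell_0$, $3\ell\max_k(1-p_{kk})\le\delta$ and $r_\chi\ge p_{ij}p_{ji}$.*

**Proof.** *Step 1: the blocks.* The noise is a concatenation of independent copies of a random vector $B$ of random length $L$. Put $\Lambda=4C_0^2+1$. The law of $B$ is the mixture in the table below. Here $\xi$ is a standard Gaussian vector of the appropriate length, $\pm$ is an independent fair sign, and the $h_{\chi,I}$ come from Lemma 1 applied to $\beta_\chi$ with $n=\ell+p$. The quantities $H$, $\kappa$ and $Z_\ell$ are specified after the table.

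| Kind | Probability | Length | Content |
|---|---|---|---|
| decoy of type $\chi$ | $r_\chi$ | $3\ell$ | $\Phi_\chi Z_\ell+\beta_\chi$ |
| covariance corrector | $r_\chi$ | $3\ell$ | $N\big(0,\Lambda\,\mathrm{Id}-\operatorname{Cov}(\Phi_\chi Z_\ell)\big)$ |
| mean corrector | $r_\chi/\delta$ | $3\ell$ | $-\delta\beta_\chi+\kappa\xi$ |
| Haar block $(\chi,I)$, if $\beta_\chi\neq0$ | $\dfrac{(1+\delta)r_\chi(\ell+p)}{H^2\lvert I\rvert}$ | $\lvert I\rvert$ | $\pm Hh_{\chi,I}+\kappa\xi$ |
| plain block | the remainder | $1$ | $\kappa\xi$ |

By (5.4) and (5.5), the sum of probability times length over the first four kinds is at most $(6+3/\delta)\delta_0+C/H^2$. Choose $H$ large and $\delta_0$ small so that this is at most $\delta$, and so that $3\Lambda\delta_0\le\delta$. The probabilities are then well defined, and

$$
\mathbb E[L;L\ge2]\le\delta,\qquad 1\le\mu:=\mathbb EL\le1+\delta. \tag{5.6}
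$$

Define $\kappa>0$ by

$$
3\Lambda\bar r+(1+\delta)\sum_\chi r_\chi w_\chi+\kappa^2(\mu-6\bar r)=\mu. \tag{5.7}
$$

By (5.5) and $\Lambda\ge2$, we have $\delta/2\le\kappa^2\le1$.

Lay independent blocks end to end from time 1. Let $\Omega_\ell$ be the event that $[1,3\ell]$ is exactly a union of blocks of length at most $\ell$. The probability that no block ends at $3\ell$ is at most $\sum_{k\ge1}\mathbb P(L>k)\le\delta$. Also $3\ell\,\mathbb P(L>\ell)\le3\delta$. Hence

$$
\mathbb P(\Omega_\ell)\ge1-4\delta\ge1/2. \tag{5.8}
$$

Let $Z_\ell$ be the vector of the first $3\ell$ values, conditioned on $\Omega_\ell$. Its law involves only blocks of length at most $\ell$. The table is therefore a definition by induction on the length, provided that the covariance matrices of the correctors are positive. We check this next.

*Step 2: the induction, and whiteness.* Suppose that the blocks of length at most $\ell$ are well defined and are centered given their length. Then $\mathbb EZ_\ell=0$. The means of a decoy and of its mean corrector cancel, so the blocks of length $3\ell$ will also be centered given their length.

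A decoy and its covariance corrector together contribute $r_\chi(3\ell\Lambda+|\hat\beta_\chi|^2)$ to $\mathbb E|\hat B|^2$. Apart from the terms $\kappa\xi$, the mean corrector and the Haar blocks of type $\chi$ contribute

$$
\delta r_\chi|\hat\beta_\chi|^2+(1+\delta)r_\chi\sum_I\frac{\ell+p}{|I|}|\hat h_{\chi,I}|^2 .
$$

The terms $\kappa\xi$ contribute $\kappa^2(\mu-6\bar r)$ in all. These expressions are nonnegative and do not involve the laws of the $Z_\ell$. By Lemma 1 and (5.7), their total is $\mu$. In particular $\mathbb E[|\hat B(\omega)|^2;L\le\ell]\le\mu\le2$.

Given their lengths, the blocks making up $Z_\ell$ are independent and centered. By (5.8), the conditional probability that one of length $n$ starts at a given place is at most $2\mathbb P(L=n)$. For $y\in\mathbb R^{3\ell}$, extended by zero, Parseval's identity gives

$$
\mathbb E\langle y,Z_\ell\rangle^2\le2\sum_{k\in\mathbb Z}\mathbb E\Big[\Big(\sum_ty_{k+t}B_t\Big)^2;L\le\ell\Big]\le4\|y\|^2 .
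$$

The covariance matrix of a corrector of length $3\ell$ thus lies between $\mathrm{Id}$ and $\Lambda\,\mathrm{Id}$. This closes the induction, and shows that $\mathbb E|\hat B(\omega)|^2=\mu$ for all $\omega$.

Let $\eta$ be the stationary two-sided concatenation, in which the block covering the origin is length-biased and uniformly placed. Then $\mathbb E\eta_0=0$ and

$$
\mathbb E\eta_0\eta_h=\mu^{-1}\,\mathbb E\sum_tB_tB_{t+h}=\mathbf 1_{\{h=0\}} .
$$

*Step 3: proof of (a).* Let $q=4+2\nu$ and $S_n=\mathbb E[\sum_t|B_t|^q;L\le n]$. The coordinates of all blocks other than decoys have uniformly bounded $q$th moments. By (5.8), each coordinate of $Z_\ell$ has $q$th moment at most $2S_\ell$. By induction $S_n$ is finite, and Minkowski's inequality gives

$$
S_n\le C+3\delta_0(2C_0)^qS_n .
$$

After decreasing $\delta_0$ we obtain $S_n\le2C$ for all $n$. Finally $\mathbb E|\eta_0|^q=\mu^{-1}\lim_nS_n$.

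*Step 4: proof of (b).* By Lemma 1, (5.4) and the hypothesis of (b),

$$
\mathbb E[L;L>h]\le C\sum_{\chi:\,3\ell>h}r_\chi(\ell+w_\chi/h)\le Ch^{-b}. \tag{5.9}
$$

Call the last date of a block a renewal. Let $u_n$ be the probability of a renewal at $n$ given one at $0$, with $u_n=0$ for $n<0$. The renewal equation reads

$$
\sum_{n\ge0}(u_n-u_{n-1})z^n=\sum_{k\ge0}(-T(z))^k,\qquad T(z)=\sum_{n\ge1}\mathbb P(L>n)z^n,
$$

and $T(1)=\mu-1\le\delta$. By (5.9), the coefficients of $T^k$ of index greater than $n$ sum to at most $Ck\delta^{k-1}(n/k)^{-b}$. Summing over $k$ gives $|u_n-1/\mu|\le Cn^{-b}$.

Given a renewal at $0$, the last renewal up to time $n$ is at $n-k$ with probability $u_{n-k}\mathbb P(L>k)$. Under stationarity this probability is $\mathbb P(L>k)/\mu$. Splitting the sum at $k=n/2$ shows that the two laws are within $Cn^{-b}$ in total variation. The same then holds for the two laws of $(\eta_t)_{t>n}$.

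In the stationary process, the first nonnegative renewal exceeds $h/2$ with probability at most $Ch^{-b}$. After it the process starts afresh, independently of the past. This proves (b).

*Step 5: a Gaussian component.* Let $3^\gamma=C_0$ and $\sigma_n=\kappa n^{-\gamma}$. We claim that the law of each kind of block of length $n$ is a convolution with $N(0,\sigma_n^2\mathrm{Id})$. This is clear except for decoys.

Suppose that the claim holds for lengths up to $\ell$. Then the law of $Z_\ell$ is a convolution with $N(0,\sigma_\ell^2\mathrm{Id})$. Since $\Phi_\chi\Phi_\chi'\ge C_0^{-2}\mathrm{Id}$ and $\sigma_\ell/C_0=\sigma_{3\ell}$, the claim follows for decoys of length $3\ell$. Consequently, for every $v\in\mathbb R^{3\ell}$,

$$
\mathrm{TV}(Z_\ell,Z_\ell+v)\le\|v\|/\sigma_\ell. \tag{5.10}
$$

*Step 6: proof of (c).* Fix $\chi\in\mathcal A$ and one of the $\ell$ translates $I$ of $[1,3\ell]$ whose middle third contains $0$. Define

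$$
\begin{aligned}
D_{\chi,I}&=\{\Delta\equiv i\text{ on }I,\text{ and }I\text{ is occupied by a decoy of type }\chi\},\\
E_{\chi,I}&=\{\Delta=s_\chi\text{ on }I,\text{ and }I\text{ is a union of blocks of length at most }\ell\}.
\end{aligned}
$$

Their probabilities are

$$
\pi_ip_{ii}^{3\ell-1}\,\frac{r_\chi}{\mu}
\qquad\text{and}\qquad
\pi_ip_{ii}^{2\ell-2}p_{jj}^{\ell-1}p_{ij}p_{ji}\,\frac{\mathbb P(\Omega_\ell)}{\mu}.
$$

Both are at least $(1-6\delta)\pi_ip_{ij}p_{ji}$.

By the Markov and renewal properties, the chain and the noise outside $I$ have the same law under both conditionings, and are independent of the noise inside $I$. They determine the state $x$ of the autoregression just before $I$. The law of $x$ is its stationary law conditioned on the event that a block starts at the first point of $I$ and that the chain is in state $i$ there. This event has probability $\pi_i/\mu$, so the conditional mean of $\|x\|$ is bounded by (2.1).

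Fix the data outside $I$. On $E_{\chi,I}$ the observations on $I$ are

$$
m(s_\chi)+F_{s_\chi}x+\Psi_{s_\chi}Z_\ell .
$$

By (5.3), on $D_{\chi,I}$ they are given by the same expression with $Z_\ell+v$ in place of $Z_\ell$, where

$$
v=\Psi_{s_\chi}^{-1}(F_{\bar\imath}-F_{s_\chi})x .
$$

The two paths agree on the first third of $I$, so $\|v\|\le C\rho^\ell\|x\|$ by (5.1). They also agree on its last $p$ points. The later observations are therefore the same function, in both cases, of the observations on $I$ and the data outside $I$. By (5.10), the two conditional laws of the entire trajectory are within $C\rho^\ell\ell^\gamma/\kappa$ in total variation. Choose $\ell_0$ so that this is at most $\delta$ for $\ell\ge\ell_0$. Then (5.2) gives

$$
\mathbb P(D_{\chi,I},\hat\Delta\ne\Delta_0)+\mathbb P(E_{\chi,I},\hat\Delta\ne\Delta_0)\ge(1-7\delta)\pi_ip_{ij}p_{ji}.
$$

The events $D_{\chi,I}$ are disjoint, since they specify the block covering $0$. The events $E_{\chi,I}$ are disjoint, since they specify the sojourn covering $0$ and the adjacent states. On the intersection of the two unions, $0$ lies in a decoy and the chain follows one of the listed excursions. By independence and (5.6), this has probability at most $\delta\sum_{\mathcal A}\ell\pi_ip_{ij}p_{ji}$. Summing over $(\chi,I)$ proves (c). ∎

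### 5.3. Proof of Theorem 1

Take $\delta=1/10$ and fix $i\ne j$, with $m(i)=m(j)$ if $b\le1$. Put $r_{(i,j,\ell)}=c_0\ell^{-b-2}$, and $r_\chi=0$ for all other pairs. Either $w_\chi=0$ for this pair, or $b>1$ and $w_\chi=O(\ell^2)$. In both cases (5.5) holds for small $c_0$, and so does the hypothesis of Proposition 1(b).

The resulting noise does not depend on $\varepsilon$. For small $\varepsilon$, the set $\mathcal A$ contains every type $(i,j,\ell)$ with $\ell_0\le\ell\le c\,\varepsilon^{-2/(b+2)}$. Hence $R_\varepsilon(\eta)\ge c\,\varepsilon^{2-4/(b+2)}=c\,\varepsilon^{2b/(b+2)}$. ∎

### 5.4. Proof of Theorem 2

When the means are pairwise distinct, set

$$
\Gamma=\sum_{i\ne j}\frac{\pi_i^3p_{ij}p_{ji}}{d_{ij}^4},\qquad
\lambda=\Big(\frac3\Gamma\Big)^{1/3}\asymp\varepsilon^{-2/3},\qquad
n_{ij}=\frac{\lambda\pi_i}{d_{ij}^2}.
$$

These definitions give

$$
\sum_{i\ne j}p_{ij}p_{ji}d_{ij}^2n_{ij}^3=3,\qquad
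\sum_{i\ne j}\pi_ip_{ij}p_{ji}n_{ij}^2=\frac3\lambda=(9\Gamma)^{1/3}. \tag{5.11}
$$

**Lemma 2.** *Suppose that the means are pairwise distinct. For $\nu>0$ and $0<\delta\le1/10$, there are $M$ and noises $\eta^\varepsilon\in\mathcal N(1,\nu,M)$ such that*

$$
R_\varepsilon(\eta^\varepsilon)\ge\big\{(1-8\delta)(1-2\delta)^2+o(1)\big\}\frac3{2\lambda}.
$$

**Proof.** Put $r_\chi=p_{ij}p_{ji}$ if $\ell\le(1-2\delta)n_{ij}$, and $r_\chi=0$ otherwise. By (5.4) and (5.11), for small $\varepsilon$,

$$
\sum_\chi r_\chi w_\chi=(1-2\delta)^3+o(1)\le1-3\delta .
$$

Also $\bar r=O(\varepsilon^{2/3})$, so (5.5) holds. Since $\sum_\chi r_\chi\ell^2$ is bounded, Proposition 1(b) applies with $b=1$ and $M_0$ independent of $\varepsilon$. Proposition 1(c) and (5.11) give the bound. ∎

**Lower bound.** Theorem 1 and Lemma 2 cover all cases with $b_*<2$. For $b_*\ge2$, take standard Gaussian i.i.d. errors, and consider the two events

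$$
\{\Delta_{-1}=1,\ \Delta_0=k,\ \Delta_1=\dots=\Delta_p=2\},\qquad k=1,2 .
$$

Each has probability at least $c\varepsilon$. Under both, the rest of the chain and the data before time $0$ have the same law, and the state $x$ at time $-1$ has bounded second moment.

Given $x$, the vector $(Y_0,\dots,Y_p)$ is nondegenerate Gaussian. Its covariance depends only on $k$, and its mean is $O(1+\|x\|)$. Later observations are generated from $(Y_1,\dots,Y_p)$ in the same way under both events. Hence $\mathrm{TV}\le1-c$, and (5.2) gives a risk of at least $c\varepsilon$.

**Upper bound.** Let $W$ be a power of two and $V=[-W,W]$. Write $\mathbb P_s$ for the law given $\Delta=s$ on $V$. A given path with $k$ switches has probability at most $(C\varepsilon)^k$. The probability of at least $k$ switches in $V$ is at most $(C\varepsilon W)^k$.

Under $\mathbb P_s$ the noise keeps its law. By the Markov property and (2.1), the state just before $V$ has bounded second moment. If $s$ has at most two switches, (5.1) and whiteness therefore give

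$$
\mathbb E_s\Big(\sum_{t\in V}y_tX_t\Big)^2\le C\|y\|^2\qquad\text{for all }y\in\mathbb R^V. \tag{5.12}
$$

**Lemma 3.** *For each interval $I\subset V$ of length $n$, there is a function $\hat s(I)$ of $(Y_t)_{t\in I}$ such that*

$$
\mathbb P_s(\hat s(I)\ne i)\le Cn^{-b}
$$

*whenever $s$ has at most two switches and equals $i$ on $I$. This holds uniformly on $\mathcal N(b,\nu,M)$. If the means are pairwise distinct, it can also be achieved with $b=1$ uniformly on $\mathcal N_0$.*

**Proof.** For the last assertion, choose the mean nearest to the average of $Y$ on $I$, and apply (5.12) and Chebyshev's inequality.

For the first assertion we use a majority vote, as in the median-of-means method (Nemirovsky and Yudin, 1983). We may assume that $n$ is large. Let $\sum_k\psi_k\eta_{t-k}$ be the stationary autoregression of regime $i$, with autocovariance $\gamma_i$. By $(\mathbf H_3)$ and the Yule–Walker equations, the vectors

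$$
v_i=\big(m(i),\ m(i)^2+\gamma_i(0),\dots,m(i)^2+\gamma_i(p)\big)
$$

are distinct. Let $5\varrho$ be their minimal distance.

Fix an even integer $N$, to be chosen below. Take $3N$ consecutive segments of length $n'=\lfloor n/(3N)\rfloor$ in $I$, and retain those numbered $3,6,\dots,3N$. On each retained segment, form the vector $S$ of the averages of $Y_t$ and of $Y_tY_{t-k}$, $0\le k\le p$. The segment votes for the $j$ whose $v_j$ is nearest to $S$, and $\hat s(I)$ is a state with the most votes.

Let $\tilde S$ be the same statistic computed from $m(i)+\sum_{k\le n'/2}\psi_k\eta_{t-k}$. By (5.1), (5.12) and the Cauchy–Schwarz inequality,

$$
\mathbb E_s\|S-\tilde S\|\le C\rho^{n'/2}.
$$

The $N$ vectors $\tilde S$ depend on stretches of $\eta$ separated by at least $n'$.

Davydov's (1968) inequality bounds a covariance by a constant times the product of the two $L^{2+\nu}$ norms and the mixing coefficient to the power $\nu/(2+\nu)$. Put $c_1=\min\{1/2,\ b\nu/(2+\nu)\}$. The average of $\eta_{t-k}\eta_{t-l}$ over a segment then has variance at most $C(1+|k-l|)n^{-c_1}$. Summing against the geometrically decaying $\psi_k$ gives $\mathbb E\|\tilde S-v_i\|^2\le Cn^{-c_1}$.

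An error requires $\|S-\tilde S\|>\varrho$ on some segment, or $\|\tilde S-v_i\|>\varrho$ on at least $N/2$ segments. Its probability is therefore at most

$$
C\rho^{n'/2}+2^N\big\{(Cn^{-c_1})^{N/2}+N\alpha_\eta(n')\big\}.
$$

It remains to take $N\ge2b/c_1$. ∎

Define the rule $\tilde\Delta_W$ as follows. For $n=W,W/2,\dots,1$, compute $\hat s([-n,-1])$ and $\hat s([1,n])$. Return their common value at the largest $n$ for which they agree, and state 1 if they never agree.

Suppose that $s$ has at most two switches and is constant on $[-W,0]$ or on $[0,W]$. Let $u$ be the distance from $0$ to the nearest $t$ with $s_t\ne s_0$, and $u=W+1$ if there is none. Then

$$
\mathbb P_s(\tilde\Delta_W\ne s_0)\le Cu^{-b}. \tag{5.13}
$$

Indeed, for $u\ge2$ let $n_0$ be the largest power of two less than $u$. The rule is correct if the classifier on the constant side is correct at all scales $n\ge n_0$ and the other classifier is correct at scale $n_0$. Lemma 3 and a geometric sum give (5.13).

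Separating the paths with no switch, one switch and more switches, we obtain

$$
\mathbb P(\tilde\Delta_W\ne\Delta_0)\le C\Big\{W^{-b}+\varepsilon\sum_{u\le W}u^{-b}+(\varepsilon W)^2\Big\}.
$$

For $W\asymp\varepsilon^{-2/(b+2)}$ this is $O(\varepsilon+\varepsilon^{2b/(b+2)})$. If the means are pairwise distinct, the same argument with $b=1$ gives $R_\varepsilon(\mathcal N_0)=O(\varepsilon^{2/3})$. These two bounds complete the proof of Theorem 2. ∎

### 5.5. Proof of Theorem 3

If $m(i)=m(j)$ for some $i\ne j$, apply Proposition 1 with $\delta=1/10$ and $r_{(i,j,\ell)}=p_{ij}p_{ji}$ for $\ell\le c_0/\varepsilon$, all other rates being zero. Here $\sum_\chi r_\chi w_\chi=0$ and $\bar r\le Cc_0^2$. For small $c_0$, the bound in (c) stays away from zero, which proves part 1. Both here and in Lemma 2 the rates have finite support, so (b) applies with every $b$. This justifies Remark 2.

Now let the means be pairwise distinct. Lemma 2, with $\delta\to0$, gives

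$$
R_\varepsilon(\mathcal N_0)\ge(1+o(1))\frac3{2\lambda}=(1+o(1))\frac12(9\Gamma)^{1/3},
$$

and the bound $O(\varepsilon^{2/3})$ was proved above. It remains to attain $3/(2\lambda)$ when the $d_{ij}$ are pairwise distinct. All the estimates below are uniform on $\mathcal N_0$.

**The rule.** Let $W\asymp\lambda^{1.04}$ be a power of two, and put

$$
\tau=\lambda^{0.8},\qquad \ell_-=\lambda^{0.9},\qquad \ell_+=\lceil\lambda^{1.03}\rceil .
$$

Let $\|y\|_*$ be the largest absolute sum of $y$ over a subinterval of $V$. Checking residuals on all intervals is in the spirit of Davies and Kovac (2001). The Rademacher–Menshov dyadic decomposition and (5.12) give, for $s$ with at most two switches,

$$
\mathbb E_s\|X\|_*^2\le CW\log^2W. \tag{5.14}
$$

If $y$ takes its values in a fixed finite set and is piecewise constant with at most five pieces, then clearly

$$
\#\{t:y_t\ne0\}\le C\|y\|_*. \tag{5.15}
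$$

Call a path $s'$ on $V$ *admissible* if it has exactly three runs, each of length at least $\ell_-$, and its middle run $J$ contains $[-\ell_-,\ell_-]$. Say that it *fits* if $\|Y-m(s')\|_*\le\tau$.

- If no admissible path fits, return $\tilde\Delta_W$, built from the classifier of Lemma 3 with $b=1$.
- Otherwise take the first one that fits, in some fixed order, and let $(i,j,k)$ be its successive states. If $k\ne i$, return $j$. If $k=i$, return $j$ with probability $\min(1,|J|/n_{ij})$, and $i$ otherwise.

Recall that $\varepsilon\asymp\lambda^{-3/2}$. Three or more switches in $V$ have probability $O((\varepsilon W)^3)=o(1/\lambda)$. Two cases remain.

**Case 1: one or two switches.** By (5.14), the event that this case occurs with $\|X\|_*>\tau$ has probability at most

$$
C\varepsilon W\cdot\frac{W\log^2W}{\tau^2}=O(\lambda^{-1.02}\log^2\lambda)=o(1/\lambda).
$$

Suppose then that $\|X\|_*\le\tau$. By (5.15), any admissible path that fits differs from the true path $s$ at $O(\tau)=o(\ell_-)$ points. If one exists, $s$ has the same three successive states, and its switches are within $O(\tau)$ of the fitted ones.

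If $s$ is constant on one side of $0$, no admissible path can therefore fit. By (5.13), these paths contribute at most $C(\varepsilon+\varepsilon^2W)\log W=o(1/\lambda)$.

All other paths have one switch on each side of $0$. There are $O(W\ell_-)$ inadmissible ones, of total probability $O(\lambda^{-1.06})$. If $s$ is admissible, then it fits, and an error is possible only if its states have the form $(i,j,i)$. There are at most $\ell$ such paths with a middle run of length $\ell$, each of probability at most $\pi_ip_{ij}p_{ji}$. By (5.11), they contribute at most

$$
\sum_{i\ne j}\pi_ip_{ij}p_{ji}\sum_{\ell\ge1}\ell\Big(1-\frac{\ell-C\tau}{n_{ij}}\Big)_+
=(1+o(1))\sum_{i\ne j}\pi_ip_{ij}p_{ji}\frac{n_{ij}^2}6=\frac{1+o(1)}{2\lambda}. \tag{5.16}
$$

**Case 2: the chain equals $i$ throughout $V$.** By (5.13), $\tilde\Delta_W$ errs with probability $O(1/W)=o(1/\lambda)$. For any fixed $c>0$, (5.14) shows that $\|X\|_*>c\ell_+$ also has probability $o(1/\lambda)$.

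Take $c$ small, and suppose that $\|X\|_*\le c\ell_+$ and that an admissible path fits. By (5.15), the selected path differs from $i$ at no more than $\ell_+$ points. If its middle state is $i$, then $|J|\ge W$, which exceeds all the thresholds, so the rule returns $i$. Otherwise its middle state is some $j\ne i$ and $|J|\le\ell_+$. Both outer runs are then longer than $\ell_+$, so both have state $i$.

In the latter situation $\|X-(m(j)-m(i))\mathbf 1_J\|_*\le\tau$. Apply the autoregressive filter of regime $i$ and divide by $f(i)$. For a constant $C_1$, we obtain

$$
\Big|\sum_{u\in I}\big(\eta_u-d_{ij}\mathbf 1_J(u)\big)\Big|\le C_1\tau \tag{5.17}
$$

for every interval $I\subset[-W/2,W/2]$. The rule then errs with probability at most $|J|/n_{ij}=d_{ij}^2|J|/(\lambda\pi_i)$.

Call $(i,j,J)$ a *witness at $t$* if $J$ is an interval containing $t$, $\ell_-\le|J|\le\ell_+$, and (5.17) holds for all intervals $I\subset[t-W/2,t+W/2]$. Let $U_i(t)$ be the largest value of $d_{ij}^2|J|$ among the witnesses at $t$ with first entry $i$, and $0$ if there is none. Put $U(t)=\sum_iU_i(t)$. This is a stationary function of the noise alone. The chain is independent of the noise and is constantly equal to $i$ with probability at most $\pi_i$. Hence Case 2 contributes at most

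$$
\frac{\mathbb EU(0)+o(1)}{\lambda}. \tag{5.18}
$$

We finally bound $\mathbb EU(0)$ using whiteness. Let $I_0=[1,W/4]$, and let $I_1$ be $I_0$ extended by $\ell_+$ points on each side. Suppose that $(i,j,J)$ and $(i',j',J')$ are witnesses at points of $I_0$. Then $J,J'\subset I_1$, and all interval sums of $d_{ij}\mathbf 1_J-d_{i'j'}\mathbf 1_{J'}$ within $I_1$ are at most $2C_1\tau$ in absolute value. By (5.15), this function is nonzero at only $O(\tau)$ points. Since the $d_{ij}$ are nonzero and pairwise distinct, and $|J|\ge\ell_-\gg\tau$, it follows that $(i',j')=(i,j)$ and that the endpoints of $J'$ are within $O(\tau)$ of those of $J$.

Thus, if $I_0$ has a witness $(i,j,J)$, then (5.17) with $I=I_1$ gives

$$
\sum_{t\in I_0}U(t)\le d_{ij}^2(|J|+C\tau)^2\le(1+o(1))\Big(\sum_{u\in I_1}\eta_u\Big)^2,
$$

where the $o(1)$ is deterministic. If $I_0$ has no witness, the left side vanishes. Taking expectations yields $|I_0|\,\mathbb EU(0)\le(1+o(1))|I_1|$, that is, $\mathbb EU(0)\le1+o(1)$.

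Adding (5.16) and (5.18) bounds the risk by $(3+o(1))/(2\lambda)$. ∎

## References

Boubacar Maïnassara, Y., Bra, A. and Rabehasaina, L. (2026a). Estimating weak Markov-switching AR(1) models. *Electron. J. Stat.*, 20(1):2254–2313.

Boubacar Maïnassara, Y., Bra, A. and Rabehasaina, L. (2026b). Asymptotic properties for weak Markov-switching AR($p$) models. arXiv:2611.18362.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.*, 74:653–684.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 29:1–65.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, 13:691–696.

Davydov, Y. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.*, 18:312–328.

Francq, C. and Zakoïan, J.-M. (2001). Stationarity of multivariate Markov-switching ARMA models. *J. Econometrics*, 102:339–364.

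Girardi, M. and Sweldens, W. (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.*, 3:457–474.

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica*, 57:357–384.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.*, 11:809–813.

Kaddouri, I. and Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.*, 63:1–10.

Kim, C.-J. (1994). Dynamic linear models with Markov-switching. *J. Econometrics*, 60:1–22.

Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.*, 21:33–59.

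Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pambukyan, A. and Nersisyan, H. (2026). Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905.

Shue, L., Anderson, B. D. O. and De Bruyne, F. (2000). Asymptotic smoothing errors for hidden Markov models. *IEEE Trans. Signal Process.*, 48(12):3289–3302.
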